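# A Direct Proof of the Convergence Rates for Derivative Principal Component Scores

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The main theorem of Dai, Müller and Tao on derivative principal component scores has two parts: the best linear predictor of a score converges to the score as the design becomes dense, and its plug-in estimate converges to the predictor. We prove the first part at full strength, without Gaussianity, by comparing the predictor with a Monte Carlo average. The second part is false as printed, since under the stated assumptions the plug-in estimate can be inconsistent. With an added bandwidth condition, which admits the bandwidth orders those authors recommend, we prove it at the printed rate and with a smaller power of the number of observations per curve. The proofs are self-contained and elementary.

*Keywords:* Best linear unbiased prediction, Bounded variation, Derivatives, Functional data, Local polynomial smoothing.

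## 1. Introduction

Derivative principal component analysis represents the derivative of a random curve in the eigenbasis of its own covariance operator. The method is due to Dai, Müller and Tao (2018), hereafter DMT; statement numbers refer to their 2017 arXiv version. Let $\xi$ be a derivative score of a curve observed $N$ times, $\tilde\xi$ its best linear unbiased predictor (BLUP), and $\hat\xi$ the plug-in estimate of $\tilde\xi$. Their main result on the scores, Theorem 2, asserts that

$$|\hat\xi-\tilde\xi|=O_p\{N^2(a_n+b_n)\},\tag{1}$$

where $a_n$ and $b_n$ are the usual rates for mean and covariance smoothing. For Gaussian data with $N=m\to\infty$, and under a finiteness condition on the eigenfunctions, it also asserts that

$$|\tilde\xi-\xi|=O_p(m^{-1/2}).\tag{2}$$

Their proof draws on the uniform rates of Zhang and Wang (2016), the perturbation results of Yao, Müller and Wang (2005), and the posterior asymptotics of Shen (2002).

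That proof gives derivative estimates the rates of undifferentiated estimates, which loses bandwidth factors. The authors later corrected these rates (Dai, Müller and Tao 2022). Only the abstract of the correction was available to us, and we claim no priority for the presence of the missing factors. Once they are restored, the original argument yields (1) only with $a_n+b_n$ replaced by the slower rate for the mixed derivative of the covariance.

We prove (2) in full. **We do not prove (1) under the printed assumptions alone, because it is false under them** (Theorem 4). We prove a stronger form of (1), with the original $a_n+b_n$, under the bandwidth condition (B) below. Two observations suffice. A BLUP is at least as accurate as an importance-weighted average, which gives (2). Integrating a derivative estimate against a function of bounded variation recovers the lost bandwidth factor, which gives (1). The outside tools for these proofs are Bernstein's inequality, the strong law, Mercer's theorem and Weyl's inequality.

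Several ingredients have earlier sources. Gajardo, Dai and Müller (2021, Proposition 1 and Theorem 1) removed Gaussianity from (2) for ordinary scores and obtained a plug-in error linear in $m$ for a new subject. Random quadrature for integrals of processes is classical (Schoenfelder and Cambanis 1982). Our Lemma 1 follows the local increment and truncation arguments of Li and Hsing (2010) and Zhang and Wang (2016). Hall, Müller and Wang (2006) showed that integration improves rates for eigenfunctions, and our use of an adjoint equation is the Aubin–Nitsche duality device of numerical analysis. Passing to the supremum norm through the eigenequation is standard; see Holzmann and Wilk (2026).

Sections 2 and 3 describe the model and the estimates, and Section 4 states the results. Assumptions and proofs are in the Appendix.

## 2. Derivative Scores and Their Prediction

### 2.1 Preliminaries

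Let $X_1,X_2,\dots$ be independent copies of a differentiable process $X$ on $[0,1]$, with $X'\in L^2$, mean $\mu$ and covariance $G$. Write $U=X-\mu$, and let $(\omega_j,\psi_j)$ be the eigenpairs of $G$ with $\omega_j>0$. The covariance operator $A$ of $X'$ has kernel $G^{(1,1)}$.

Fix $k$ and let $(\lambda,\phi)$ be the $k$th eigenpair of $A$. As in DMT, $\lambda$ is positive and simple. For a fixed subject $i$, the derivative score is $\xi=\langle U_i',\phi\rangle$, which has variance $\lambda$. We use $\|\cdot\|$ for $L^2$ and operator norms, and $|\cdot|$ for the Euclidean norm.

### 2.2 Observations and the BLUP

The data are $Y_{ij}=X_i(T_{ij})+\epsilon_{ij}$, $j\le N_i$, $i\le n$, with i.i.d. centered errors of variance $\sigma^2>0$. In the *dense* case $N_i=m\to\infty$. In the *sparse* case the $N_i$ are bounded and we set $m=1$. We then assume that a fixed positive fraction of subjects have $N_i\ge2$, as is tacit in the rate $b_n$.

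Put $Z_{ij}=Y_{ij}-\mu(T_{ij})$ and

$$\zeta(t)=\operatorname{cov}\{\xi,U_i(t)\}=\int G^{(1,0)}(s,t)\phi(s)\,ds.$$

For the fixed subject let $N=N_i$, $\mathbf Z=(Z_{ij})_j$, $\boldsymbol\zeta=(\zeta(T_{ij}))_j$ and $\Sigma=(G(T_{ij},T_{il}))_{j,l}+\sigma^2I$. Given the times, the BLUP

$$\tilde\xi=\boldsymbol\zeta^T\Sigma^{-1}\mathbf Z$$

has the least mean squared error among linear functions of $\mathbf Z$.

## 3. Estimation of the Scores

All smoothers are pooled local polynomial fits with kernel $K$ and equal weight per observation or pair. A derivative of order $j$ is taken from a fit of total degree $j+1$.

Smoothing the $Y_{ij}$ with bandwidth $h_\mu$ gives $\hat\mu$ and $\hat\mu^{(1)}$. Let $\hat Z_{ij}=Y_{ij}-\hat\mu(T_{ij})$. Smoothing the products $\hat Z_{ij}\hat Z_{il}$, $j\ne l$, with the product kernel and bandwidth $h_G$ gives $\hat G$, $\hat G^{(1,0)}$ and $\hat G^{(1,1)}$. Smoothing the $\hat Z_{ij}^2$ with bandwidth $h_G$ gives $\hat v$, and we set

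$$\hat\sigma^2=2\int_{1/4}^{3/4}\{\hat v(t)-\hat G(t,t)\}\,dt.$$

The estimates $\hat\mu^{(1)}$ and $\hat G^{(1,1)}$ are those analyzed by DMT. For the auxiliary estimates they refer to earlier papers, and we have fixed the versions above. Any $\hat\sigma^2$ with error $O(a_n+b_n)$ may be substituted.

Let $\hat A$ be the operator with the symmetric kernel $\hat G^{(1,1)}$. Let $\hat\lambda$ be its $k$th largest eigenvalue, with unit eigenfunction $\hat\phi$ signed so that $\langle\hat\phi,\phi\rangle\ge0$. Substituting estimates in Section 2.2 defines $\hat\zeta$, $\hat\Sigma$ and $\hat\xi=\hat{\boldsymbol\zeta}^T\hat\Sigma^{-1}\hat{\mathbf Z}$.

## 4. Asymptotic Results

Define

$$r_d(h)=\Big\{\Big(1+\frac1{mh}\Big)^d\,\frac{\log n}{n}\Big\}^{1/2},\qquad r_\mu=r_1(h_\mu),\qquad r_G=r_2(h_G),$$

$$a_n=h_\mu^2+r_\mu,\qquad b_n=h_G^2+r_G,\qquad \rho_n=a_n+r_G.$$

Up to constants, $a_n$ and $b_n$ are the rates printed in DMT for both designs. Their assumptions (A1)–(A9) are listed in Section A.1. The added condition is the following.

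**(B)** For all large $n$, $\rho_n\le c_0h_G^2$, where $c_0>0$ is a sufficiently small constant depending only on the model, the kernel and $k$.

**Theorem 1.** *Under (A1)–(A8), almost surely,*

$$\|\hat\mu^{(1)}-\mu^{(1)}\|_\infty=O(h_\mu^2+r_\mu/h_\mu),\qquad \|\hat G^{(1,1)}-G^{(1,1)}\|_\infty=O(h_G^2+\rho_n/h_G^2).$$

*If (B) also holds, then almost surely*

$$\|\hat\phi-\phi\|_\infty=O(h_G^2+\rho_n/h_G),\qquad \|\hat\zeta-\zeta\|_\infty=O(a_n+b_n).$$

Thus (B) says that the bound on the error of $\hat G^{(1,1)}$ is small. The last rate has no bandwidth loss, and it is the one the scores need.

**Theorem 2.**

*(a) Under (A2)–(A4) and (A9), $E(\tilde\xi-\xi)^2\le C/N$. In particular, (2) holds without Gaussianity.*

*(b) Under (A1)–(A8) and (B), if $N(a_n+b_n)\to0$, then*

$$|\hat\xi-\tilde\xi|=O_p\{N^{3/2}(a_n+b_n)\}.$$

*If (A9) also holds, $N^{3/2}$ may be replaced by $N$.*

The requirement $N(a_n+b_n)\to0$ is automatic for sparse designs. DMT use it tacitly to invert $\hat\Sigma$, and without it the right side of (1) is unbounded.

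The bandwidth orders that DMT recommend for the scores satisfy (B) once the constant in $h_G$ is large enough. In the sparse case these are $h_\mu\asymp(\log n/n)^{1/5}$ and $h_G\asymp(\log n/n)^{1/6}$, and then $|\hat\xi-\tilde\xi|=O_p\{(\log n/n)^{1/3}\}$. In the dense case they are $h_\mu,h_G\asymp(\log n/n)^{1/6}m^{-1/3}$, with $m=o\{(n/\log n)^{1/4}\}$. Under (A9) we then get

$$|\hat\xi-\xi|=O_p\{(\log n/n)^{1/3}m^{1/3}+m^{-1/2}\},$$

where DMT state $m^{4/3}$ in place of $m^{1/3}$.

Restoring the index $k$, fix $K_0$ and put $X^{(1)}_{K_0}=\mu^{(1)}+\sum_{k\le K_0}\xi_k\phi_k$. Define $\tilde X^{(1)}_{K_0}$ by using the BLUPs, and $\hat X^{(1)}_{K_0}$ by using estimates throughout.

**Theorem 3.** *If the assumptions of Theorem 2(b) hold for each $k\le K_0$, then*

$$\|\hat X^{(1)}_{K_0}-\tilde X^{(1)}_{K_0}\|_\infty=O_p\{r_\mu/h_\mu+\rho_n/h_G+N^{3/2}(a_n+b_n)\}.$$

*Under (A9), $N^{3/2}$ may be replaced by $N$, and $\|\tilde X^{(1)}_{K_0}-X^{(1)}_{K_0}\|_\infty=O_p(N^{-1/2})$.*

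We do not claim that (B) is the weakest possible condition, but it cannot simply be dropped.

**Theorem 4.** *Let $N_i=2$, with uniform times and standard normal errors. Let $X$ be a centered Gaussian process that satisfies the smoothness assumptions and vanishes on $[1/2,1]$. Take $k=1$, $h_\mu=n^{-1/5}$ and $h_G=n^{-2/9}$. Then (A1)–(A8) hold and $a_n+b_n\to0$, but neither $\|\hat\phi-\phi\|$ nor $\hat\xi-\tilde\xi$ tends to zero in probability.*

A normal multiple of a smooth bump is such a process. For infinite rank, sum independent processes of this kind with disjoint supports and rapidly decreasing amplitudes.

## Appendix

### A.1 Assumptions and Auxiliary Results

These are the assumptions of DMT, with their weights substituted in (A5)–(A8).

- **(A1)** $K$ is a symmetric density on $[-1,1]$ and is Lipschitz there.
- **(A2)** The $N_i$ are nonrandom. The times are i.i.d. with a density $f$ that is bounded above and away from zero and has a bounded second derivative.
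- **(A3)** Curves, errors and times are independent.
- **(A4)** $\mu$ has bounded derivatives up to order 3, and $G$ up to order 4.
- **(A5)** $h_\mu\to0$ and $r_\mu\to0$.
- **(A6)** For some $\alpha>2$, $\|U\|_\infty$ and $\epsilon$ have finite moments of order $\alpha$, and $h_\mu r_\mu(n/\log n)^{1-1/\alpha}\to\infty$.
- **(A7)** $h_G\to0$ and $r_G\to0$.
- **(A8)** For some $\beta>2$, $\|U\|_\infty$ and $\epsilon$ have finite moments of order $2\beta$, and $h_G^2r_G(n/\log n)^{1-1/\beta}\to\infty$.
- **(A9)** $\langle\psi_j',\phi\rangle=0$ for all $j$ beyond some finite $J$.

For almost sure statements, the data come from one infinite array and $m$ is nondecreasing in $n$. The symbol $\lesssim$ denotes a bound that holds almost surely for all large $n$, with a nonrandom constant that does not depend on the bandwidths.

A *site* $\tau$ is a time $T_{ij}$ when $d=1$, and a pair $(T_{ij},T_{il})$ with $j\ne l$ when $d=2$. There are $M\asymp nm^d$ sites. A *mark* $W_\tau$ is a fixed function of the site and of the one or two residuals $Z$ observed there. It defines the signed measure $\nu_W(\Pi)=M^{-1}\sum_{\tau\in\Pi}W_\tau$. A *box* is a product of $d$ intervals of length at most $h$.

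**Lemma 1.** *Let $h\to0$, $r=r_d(h)\to0$ and $q=h^dr$. Suppose that, for some $\gamma>2$,*

$$q(n/\log n)^{1-1/\gamma}\to\infty,\qquad E(|W_\tau|^\gamma\mid\text{times})\le C,\qquad M^{-1}\sum_\tau|W_\tau|^\gamma\lesssim1.$$

*Then $|\nu_W(\Pi)-E\nu_W(\Pi)|\lesssim q$ uniformly over boxes.*

*Proof.* Taking positive and negative parts, assume $W\ge0$. Let $L=nq/\log n$. Marks exceeding $L$ contribute $\lesssim L^{1-\gamma}=o(q)$ to $\nu_W(\Pi)$ and to its mean, so we discard them.

Now $\nu_W(\Pi)$ is a sum of $n$ independent subject contributions, each at most $CL/n=Cq/\log n$. Two sites of one subject involve between $d$ and $2d$ distinct times. The number of that subject's sites in $\Pi$ therefore has second moment at most $C(mh+m^2h^2)^d$, and

$$\operatorname{var}\nu_W(\Pi)\le CnM^{-2}(mh+m^2h^2)^d\le Cq^2/\log n.$$

Bernstein's inequality bounds the probability of a deviation larger than $tq$ by $2n^{-t^2/(C+Ct)}$. The same holds for sides of length up to $3h$. For large fixed $t$, the Borel–Cantelli lemma covers all $O(n^{2d})$ such sets with endpoints in $n^{-1}\mathbb Z$. Since $h\gg1/n$, every box lies between two of these sets whose means differ by $O(1/n)=o(q)$. ∎

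For a function $g$ on $[0,1]$, let $V(g)$ be $\|g\|_\infty$ plus its total variation, and put $\|g\|_h=\int|g|+hV(g)$. If a signed measure satisfies $|\nu(\Pi)|\lesssim h^d\rho$ on boxes, then

$$\Big|\int\prod_{l\le d}g_l(x_l)\,d\nu(x)\Big|\lesssim\rho\prod_{l\le d}\|g_l\|_h.\tag{3}$$

To see this, cut $[0,1]$ into intervals $I$ with lengths in $[h/2,h]$. By the Jordan decomposition, $g$ is on $I$ a signed mixture of indicators of subintervals, of total mass at most $\inf_I|g|$ plus twice the variation of $g$ on $I$. These masses sum to at most $2\|g\|_h/h$, which gives (3).

**Lemma 2.** *Let $h\to0$ and $r=r_d(h)\to0$, and suppose the conclusion of Lemma 1 holds for $W=1$. Let $\kappa\in\{0,1\}^d$, with $|\kappa|=\sum_l\kappa_l$, and let $\theta$ have bounded derivatives up to order $|\kappa|+2$. Suppose responses $y_\tau$ are such that $\nu(\Pi)=M^{-1}\sum_{\tau\in\Pi}\{y_\tau-\theta(\tau)\}$ satisfies $|\nu(\Pi)|\lesssim h^d\rho$ on boxes. Let $D$ be the error of the local polynomial estimate of $\theta^{(\kappa)}$.*

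*Choose $j\ge0$ of the differentiated variables, and integrate $D$ in each against a function $g$ with $V(g)\le1$. Uniformly in these functions and in the remaining variables, the absolute value of the result is*

$$\lesssim h^2+\rho h^{j-|\kappa|}+r\rho h^{-|\kappa|}.$$

*In particular, $\|D\|_\infty\lesssim h^2+\rho h^{-|\kappa|}$.*

*Proof.* At a location $z$, let $P(x)$ be the vector of monomials in $(x-z)/h$ of degree at most $|\kappa|+1$. Let $K_z(x)=\prod_lK_h(x_l-z_l)$, where $K_h=h^{-1}K(\cdot/h)$. Put

$$S=\int PP^TK_z\,d\nu_1,\qquad \bar S=ES,\qquad R=\int PK_z\,d\nu.$$

Each entry of each integrand is a product of functions with $\|\cdot\|_h\lesssim1$. By (3), $\|S-\bar S\|\lesssim r$ and $|R|\lesssim\rho$. The eigenvalues of $\bar S$ are bounded above and away from zero, because $f$ is and the domain contains an orthant of the window. The fit reproduces the Taylor polynomial of $\theta$, so

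$$D=h^{-|\kappa|}[S^{-1}R]_\kappa+O(h^2)=h^{-|\kappa|}[\bar S^{-1}R]_\kappa+O(h^2+r\rho h^{-|\kappa|}).\tag{4}$$

Extend $f$ and $g$ by zero. Let $p_a(s,\cdot)$ be the orthonormal polynomial of degree $a$ for the weight $K(u)f(s+hu)$. Its coefficients are smooth functions of the moments of this weight, whose Gram matrices are uniformly positive definite. The variation of those moments in $s$ is at most that of $f$. Hence the coefficients have $V\lesssim1$ as functions of $s$.

The weight defining $\bar S$ is a product, so products of the $p_a$ form an orthonormal basis for the fit. In this basis,

$$[\bar S^{-1}R]_\kappa=\sum_{a_1+\dots+a_d\le|\kappa|+1}\int\prod_l\ell^{\kappa_l}_{a_l}(z_l,x_l)\,d\nu(x),$$

$$\ell^b_a(s,x)=\partial_u^bp_a(s,0)\;p_a\Big(s,\frac{x-s}h\Big)K_h(x-s).$$

Each factor has $\|\ell_a^b(s,\cdot)\|_h\lesssim1$. By (3) and (4), it remains to show that $\Gamma=\int g(s)\ell^1_a(s,\cdot)\,ds$ satisfies $\|\Gamma\|_h\lesssim h$.

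If $a=0$, then $\Gamma=0$. If $a\ge1$, put

$$F(s,u)=g(s)\,\partial_up_a(s,0)\,p_a(s,u)K(u)f(s+hu).$$

The variation of $F(\cdot,u)$ on $\mathbb R$ is $\lesssim1$, and $\int F(s,u)\,du=0$ because $p_a$ is orthogonal to constants. Therefore

$$f(x)\Gamma(x)=\int_{-1}^1F(x-hu,u)\,du=\int_{-1}^1\{F(x-hu,u)-F(x,u)\}\,du.$$

The first expression gives $V(f\Gamma)\lesssim1$. The second gives $\int|f\Gamma|\lesssim h$, since a shift by at most $h$ changes a function in $L^1$ by at most $h$ times its variation. As $V(1/f)\lesssim1$, we obtain $\|\Gamma\|_h\lesssim h$. ∎

### A.2 Proofs

**Proof of Theorem 1.** We use Lemma 1 with $(d,h,\gamma)$ equal to $(1,h_\mu,\alpha)$, $(2,h_G,\beta)$ and $(1,h_G,\beta)$. The last choice is admissible because $r_1(h_G)\le r_G$ and $h_Gr_1(h_G)\gtrsim h_G^2r_G$. The marks below are bounded by $C(1+|Z_{ij}|)$ in the first case and by $C(1+Z_{ij}^2+Z_{il}^2)$ in the others. Their moment conditions follow from (A6), (A8) and the strong law for the $\|U_i\|_\infty$ and the $\epsilon_{ij}$.

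For the mean, the residual is the centered mark $Z_{ij}$. Lemma 2 with $\rho=r_\mu$ gives the first assertion and $\|\hat\mu-\mu\|_\infty\lesssim a_n$.

For the covariance, the residual is the centered mark $Z_{ij}Z_{il}-G(T_{ij},T_{il})$ plus a term bounded by $Ca_n(1+|Z_{ij}|+|Z_{il}|)$. By Lemma 1, the mark in parentheses gives each box mass $\lesssim h_G^2$. So Lemma 2 applies with $\rho=\rho_n$, and in the same way it applies to $\hat v$ with $\theta(t)=G(t,t)+\sigma^2$. This proves the second assertion and

$$\|\hat\mu-\mu\|_\infty+\|\hat G-G\|_\infty+|\hat\sigma^2-\sigma^2|\lesssim a_n+b_n.\tag{5}$$

Now assume (B). Write $h=h_G$ and $\eta=h^2+\rho_n/h\lesssim h$. Put $\Delta=\hat A-A$ and $D_t=(\hat G^{(1,0)}-G^{(1,0)})(\cdot,t)$. Since $r_G\le\rho_n\le c_0h^2$, Lemma 2 gives, uniformly in $t$ and in functions with $V(g),V(\tilde g)\lesssim1$,

$$\|\Delta\|\lesssim h^2+c_0,\qquad \|\Delta g\|_\infty+\|D_t\|_\infty\lesssim\eta,\qquad |\langle\Delta g,\tilde g\rangle|+|\langle D_t,g\rangle|\lesssim h^2.\tag{6}$$

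The operator $A$ maps $L^2$ boundedly into the Lipschitz functions, so $V(\phi)\lesssim1$. By Weyl's inequality, ordered eigenvalues move by at most $\|\Delta\|$. For small $c_0$, it follows that $\hat\lambda\ge\lambda/2$ and that the rest of the spectrum of $\hat A$ is at distance at least some $c>0$ from $\lambda$. Expanding $\Delta\phi=(\hat A-\lambda)\phi$ in eigenfunctions of $\hat A$ gives

$$(\hat\lambda-\lambda)^2\langle\hat\phi,\phi\rangle^2+c^2(1-\langle\hat\phi,\phi\rangle^2)\le\|\Delta\phi\|^2\lesssim\eta^2.$$

With $e=\hat\phi-\phi$, this yields $\|e\|+|\hat\lambda-\lambda|\lesssim\eta$. The identity $\hat\lambda e=\hat Ae+\Delta\phi+(\lambda-\hat\lambda)\phi$ and the boundedness of $\hat G^{(1,1)}$ then give $\|e\|_\infty\lesssim\eta$.

Finally, let $g=G^{(1,0)}(\cdot,t)$ and solve

$$g=\langle g,\phi\rangle\phi+(\lambda-A)u,\qquad u\perp\phi.$$

The spectral gap gives $\|u\|\lesssim1$. Then $\lambda u=Au+g-\langle g,\phi\rangle\phi$ gives $V(u)\lesssim1$, uniformly in $t$. Using $\langle\phi,e\rangle=-\|e\|^2/2$ and $(\lambda-A)e=\Delta\hat\phi+(\lambda-\hat\lambda)\hat\phi$, we find

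$$\begin{aligned}\hat\zeta(t)-\zeta(t)&=\langle D_t,\hat\phi\rangle+\langle g,e\rangle\\&=\langle D_t+\Delta u,\phi\rangle+\langle D_t+\Delta u+(\lambda-\hat\lambda)u,\,e\rangle-\tfrac12\langle g,\phi\rangle\|e\|^2.\end{aligned}$$

By (6) the first term is $\lesssim h^2$, and the other two are $\lesssim\eta^2\lesssim h^2$. Since $h^2\le b_n$, the proof is complete. ∎

**Proof of Theorem 2.** (a) Let $g=\sum_{j\le J}\langle\psi_j',\phi\rangle\psi_j$. Then $\xi=\langle U_i,g\rangle$ almost surely. Indeed, both variables lie in the closed linear span of the $U_i(t)$, the first by integration by parts. By Mercer's theorem the scores $\langle U_i,\psi_j\rangle$ span this space, and by (A9) both variables have covariance $\omega_j\langle\psi_j',\phi\rangle$ with the $j$th score.

Consider

$$Q=\frac1N\sum_{j=1}^N\frac{g(T_{ij})}{f(T_{ij})}Z_{ij}.$$

Given $X_i$, this is an average of i.i.d. variables with mean $\xi$. Given the times, it is linear in $\mathbf Z$, so it cannot beat the BLUP. Hence

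$$E(\tilde\xi-\xi)^2\le E(Q-\xi)^2\le\frac1N\int\frac{g(t)^2\{G(t,t)+\sigma^2\}}{f(t)}\,dt.$$

(b) Let $\mathbf c=\Sigma^{-1}\boldsymbol\zeta$, so that $\tilde\xi=\mathbf c^T\mathbf Z$. The measurement errors alone contribute $\sigma^2|\mathbf c|^2$ to the prediction error, and the zero predictor has error $\lambda$. Thus

$$\sigma^2|\mathbf c|^2\le E\{(\tilde\xi-\xi)^2\mid\text{times}\}\le\lambda.$$

So $|\mathbf c|$ is bounded, and under (A9) part (a) gives $|\mathbf c|=O_p(N^{-1/2})$.

Put $\delta_n=a_n+b_n$. By (5), $\|\hat\Sigma-\Sigma\|\lesssim N\delta_n\to0$. As $\Sigma\ge\sigma^2I$, eventually $\|\hat\Sigma^{-1}\|\le2/\sigma^2$. Now use the identity

$$\hat\xi-\tilde\xi=\{(\hat{\boldsymbol\zeta}-\boldsymbol\zeta)-(\hat\Sigma-\Sigma)\mathbf c\}^T\hat\Sigma^{-1}\hat{\mathbf Z}+\mathbf c^T(\hat{\mathbf Z}-\mathbf Z).$$

Theorem 1 and (5) give $|\hat{\boldsymbol\zeta}-\boldsymbol\zeta|+|\hat{\mathbf Z}-\mathbf Z|\lesssim N^{1/2}\delta_n$, and $|\hat{\mathbf Z}|=O_p(N^{1/2})$. Therefore $|\hat\xi-\tilde\xi|=O_p\{\delta_n(N+N^{3/2}|\mathbf c|)\}$, which proves both statements. ∎

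**Proof of Theorem 3.** For each $k$, write $\hat\xi\hat\phi-\tilde\xi\phi=(\hat\xi-\tilde\xi)\hat\phi+\tilde\xi(\hat\phi-\phi)$ and note that $E\tilde\xi^2\le\lambda$. Sum over $k\le K_0$, add the error of $\hat\mu^{(1)}$, and apply Theorems 1 and 2. ∎

**Proof of Theorem 4.** Write $h=h_G$. Here $a_n\asymp n^{-2/5}\sqrt{\log n}$ and $\rho_n\asymp r_G\asymp n^{-5/18}\sqrt{\log n}$, and the assumptions hold with $\alpha=\beta=4$. We show that noise creates a large spurious eigenvalue.

Let $A_0$ be $\hat A$ computed from the products $Z_{i1}Z_{i2}$. The bound on the effect of $\hat\mu$ in the proof of Theorem 1 gives $\|\hat A-A_0\|\lesssim a_n/h^2=o(n^{1/18})$. Let $\Lambda$ be the compression of $A_0$ to $L^2[0.6,1]$. For large $n$ it involves only subjects with both times above $1/2$. Given the times, it is therefore linear in the independent symmetric variables $\chi_i=\epsilon_{i1}\epsilon_{i2}$.

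Let $u=h^{-1/2}1_{[0.6,\,0.6+h]}$ and write $(\Lambda u)(t)=\sum_i\chi_iw_i(t)$. For $t\in[0.8,0.9]$, a subject contributes only if one of its times is within $2h$ of $0.6$ and the other is within $h$ of $t$. By Lemma 1 there are $\lesssim nh^2$ such subjects. The smoother is exact on the polynomial $(x-0.6)(y-t)$, which has mixed derivative 1 and is $O(h^2)$ at the contributing sites. Hence

$$h^{1/2}=\int u\lesssim h^2\sum_i|w_i(t)|\lesssim h^2(nh^2)^{1/2}\Big\{\sum_iw_i(t)^2\Big\}^{1/2}.$$

Given the times, it follows that $E\|\Lambda u\|^2\gtrsim(nh^5)^{-1}=n^{1/9}$. Since $E\chi_i^4=9$, expanding the fourth moment gives $E\|\Lambda u\|^4\le9(E\|\Lambda u\|^2)^2$. By the Paley–Zygmund inequality, $\|\Lambda\|\ge cn^{1/18}$ with conditional probability at least $1/36$. As $\Lambda$ and $-\Lambda$ have the same conditional law, the event $E_n$ that $\Lambda$ has an eigenvalue of at least $cn^{1/18}$ has conditional probability at least $1/72$ for large $n$. On $E_n$ we have $\hat\lambda\gtrsim n^{1/18}$.

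On the other hand, $\rho_n/h\to0$. Lemma 2 therefore gives $\|\hat G^{(1,0)}-G^{(1,0)}\|_\infty\to0$ and $\|\hat Ag\|\lesssim V(g)$. On $E_n$,

$$|\langle g,\hat\phi\rangle|=|\langle\hat Ag,\hat\phi\rangle|/\hat\lambda\lesssim n^{-1/18}V(g).$$

Taking $g=\phi$ shows that $\hat\phi$ is inconsistent. Taking $g=G^{(1,0)}(\cdot,t)$ shows that $\|\hat\zeta\|_\infty1_{E_n}\to0$. By (5), it follows that $\hat\xi\,1_{E_n}\to0$.

The variable $\tilde\xi$ does not depend on $n$, and it is nonzero with positive probability because $\zeta'=\lambda\phi$. Since $\zeta$ vanishes on $[1/2,1]$, $\tilde\xi$ is nonzero only when the fixed subject has a time below $1/2$. In that case the subject's responses do not enter $\Lambda$. So, for small $\delta>0$,

$$\liminf_nP(|\hat\xi-\tilde\xi|>\delta)\ge P(|\tilde\xi|>2\delta)/72>0.\qquad∎$$

## References

Dai, X., Müller, H.-G. and Tao, W. (2018). Derivative principal component analysis for representing the time dynamics of longitudinal and functional data. *Statistica Sinica* **28**, 1583–1609. arXiv:1707.04360.

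Dai, X., Müller, H.-G. and Tao, W. (2022). Correction: Derivative principal components for representing the time dynamics of longitudinal and functional data. *Statistica Sinica* **32**, 179–180.

Gajardo, A., Dai, X. and Müller, H.-G. (2021). Predictive distributions and the transition from sparse to dense functional data. arXiv:2109.02236.

Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Annals of Statistics* **34**, 1493–1517.

Holzmann, H. and Wilk, K. (2026). Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.

Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Annals of Statistics* **38**, 3321–3351.

Schoenfelder, C. and Cambanis, S. (1982). Random designs for estimating integrals of stochastic processes. *Annals of Statistics* **10**, 526–538.

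Shen, X. (2002). Asymptotic normality of semiparametric and nonparametric posterior distributions. *Journal of the American Statistical Association* **97**, 222–235.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association* **100**, 577–590.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Annals of Statistics* **44**, 2281–2321.
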